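\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Random Transpositions on Sparse Unlabeled Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard tests of independence for nominal data use a contingency table only up to reordering of its rows and columns. This paper studies the random transpositions chain, which has the Fisher-Yates distribution as its stationary law, on such unlabeled tables. If $T$ has total $n$ and all row and column sums are at most $\Delta$, where $\Delta\ge2$, then the total variation mixing time from $T$ is $\frac n2\log\Lambda(T)+O(n\log\Delta)$. The quantity $\Lambda(T)$ is explicit: it is the largest $k$th root of a standardized residual of the count of a tree or cycle with $k$ edges. The estimate holds for all margins and every starting table, and is informative when $\log \Delta$ is small compared with $\log n$. For bounded margins it gives cutoff whenever $\Lambda(T)\to\infty$. It also shows that $O(n)$ swaps then suffice from a typical table, although the labeled chain needs about $\frac12 n\log n$ from every table.
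\end{abstract}

\section{Introduction}

A contingency table cross-classifies $n$ individuals by two categorical features. Let $\T_{\lambda,\mu}$ be the set of tables whose row and column sums are given by the partitions $\lambda$ and $\mu$ of $n$. Exact tests of independence compare an observed table with the \emph{Fisher-Yates} distribution
\[
\pi(T)=\frac{\prod_i\lambda_i!\,\prod_j\mu_j!}{n!\,\prod_{i,j}T_{ij}!},\qquad T\in\T_{\lambda,\mu}.
\]
Simper \cite{simper} studied a natural Markov chain with this stationary distribution: choose two individuals at random and exchange their column categories. It is the random transpositions walk on $S_n$ lumped to double cosets. She found its eigenvalues, showed that its eigenfunctions are polynomials, and asked whether lumping makes the walk mix faster, and by how much.

For sparse tables it does not, since the untouched individuals can be recognized until time about $\frac12n\log n$. Recognizing them, however, requires the names of the rows and columns. The chi-squared statistic and the statistic of Fisher's exact test do not use these names. Neither do the usual statistics of a bipartite network, for which the same chain is a null model. For these purposes the relevant question is how long the chain must run before \emph{every} statistic that ignores the names has the correct distribution.

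This paper answers that question for sparse tables, with no regularity assumption on the margins and from every starting table. The rest of this section defines the chain, states the results and discusses earlier work.

\subsection{Unlabeled Tables as Double Cosets}\label{sec:cosets}

View $T$ as a bipartite multigraph. Its vertices are the rows and columns, and $T_{ij}$ edges join row $i$ to column $j$.

\begin{definition}[Unlabeled table]
The \emph{unlabeled table} $[T]$ is the orbit of $T$ under permutations of rows with equal sums and of columns with equal sums. Equivalently, it is the isomorphism class of the multigraph, with the two sides kept distinct.
\end{definition}

Give row $i$ a set of $\lambda_i$ \emph{stubs} and column $j$ a set of $\mu_j$ stubs, and number the stubs on each side from $1$ to $n$. A permutation $x\in S_n$ is identified with the perfect matching $\{(i,x(i))\}$ of row stubs to column stubs. Counting the pairs between each row and each column gives a table, and a uniform $x$ gives a table with law $\pi$ \cite{DS}.

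Let $H_\lambda$ be the group of permutations of the row stubs that map rows onto rows, and define $H_\mu$ in the same way. The group $\Gamma=H_\lambda\times H_\mu$ acts on matchings by relabeling stubs. Unlabeled tables are its orbits on $S_n$, that is, the double cosets $H_\mu\backslash S_n/H_\lambda$.

\subsection{Markov Chain and Main Results}

Let $\sigma_t$ be a product of $t$ independent transpositions $(i\,j)$, where $i$ and $j$ are independent and uniform and $(i\,i)$ is the identity. Let $x$ represent $T$, and let $T_t$ be the table of $x_t=x\sigma_t$. This is the chain of \cite{simper}. The step distribution is a class function, so $[T_t]$ is also a Markov chain \cite{DRS}. Write $[\pi]$ for the image of $\pi$ on unlabeled tables, and set
\[
d_T(t)=\big\|\P([T_t]\in\cdot\,)-[\pi]\big\|_{TV},\qquad \tm(T,\delta)=\min\{t\ge0: d_T(t)\le\delta\}.
\]

\begin{definition}[Motifs]
A \emph{motif} $A$ is a bipartite tree with at least one edge, or a bipartite cycle, in which each vertex is marked as a row or a column and with a sum. Two parallel edges count as a cycle. Write $|A|$ for the number of edges. Let $N_A(T)$ be the number of sets of edges of $T$ that form a copy of $A$, not necessarily induced, in which each vertex has the prescribed side and sum. Put $m_A=\E_\pi N_A$ and
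\[
\Lambda(T)=\max\left\{1,\ \max_A\left(\frac{|N_A(T)-m_A|}{\sqrt{1+m_A}}\right)^{1/|A|}\right\}.
\]
\end{definition}

Apart from the added $1$, the terms with $|A|=1$ are the absolute Pearson residuals of the table obtained by pooling rows with equal sums and columns with equal sums. Throughout, $\Delta=\max(2,\lambda_1,\mu_1)$.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is a constant $a=a(\delta)$ such that, for all $n$, all partitions $\lambda,\mu$ of $n$ and all $T\in\T_{\lambda,\mu}$,
\[
\Big|\,\tm(T,\delta)-\frac n2\log\Lambda(T)\Big|\le a\,n\log\Delta .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\delta\in(0,1)$. The following hold with a constant $a=a(\delta)$.
\begin{enumerate}[(a)]
\item Along any sequence of tables with $\log\Lambda(T)/\log\Delta\to\infty$, the unlabeled chain has cutoff at time $\frac n2\log\Lambda(T)$, with window $O(n\log\Delta)$.
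\item If $T$ has law $\pi$, then $\tm(T,\delta)\le a\,n\log\Delta$ with probability at least $1-\delta$.
\item If at least $r\ge1$ rows and at least $r$ columns have sum two or more, then
\[
\frac n4\log r-a\,n\log\Delta\le\max_T\tm(T,\delta)\le\frac n4\log n+a\,n\log\Delta .
\]
In particular, there is worst-case cutoff at $\frac14n\log n$ if $\Delta=n^{o(1)}$ and $r=n^{1-o(1)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The labeled chain needs $\frac12n\log n-O(n\log\Delta)$ steps from every table. Indeed, $\sum_{i,j}T_{ij}\,T_t(i,j)$ is at least the number of untouched individuals, which is about $n\ee^{-2t/n}$, while its stationary mean is at most $\Delta^2$. For bounded margins, then, forgetting the labels saves a factor of order at least $\log n$ from a typical table.
\end{remark}

When the margins are unequal, trees can determine the mixing time by themselves.

\begin{example}\label{ex:paths}
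Suppose that each side has $n/4$ sums equal to $2$ and $n/2$ sums equal to $1$. Consider two block diagonal tables, each with $n/4$ copies of each of two blocks:
\[
T^{(1)}:\ \begin{pmatrix}1&1\end{pmatrix},\ \begin{pmatrix}1\\1\end{pmatrix},
\qquad\qquad
T^{(2)}:\ \begin{pmatrix}1\end{pmatrix},\ \begin{pmatrix}1&1\\1&0\end{pmatrix}.
\]
Neither contains a cycle. By Lemma \ref{lem:count} below, the residual of a motif with $k$ edges is at most $O(1)^k\sqrt n$ in both. In $T^{(1)}$ no edge joins two vertices of sum $1$, although $n/4$ are expected. So $\Lambda\asymp n^{1/2}$, and cutoff occurs at $\frac14n\log n$. In $T^{(2)}$ all four residuals of single edges vanish. But no column is joined to two rows of sum $1$, although about $n/16$ are expected. So $\Lambda\asymp n^{1/4}$, and cutoff occurs at $\frac18n\log n$.
\end{example}

\begin{remark}
Motifs with more than $\log n/\log\Delta$ edges contribute at most $\Delta^{3}$ to $\Lambda$, and the others can be listed and counted in time $n^{O(1)}$; see Lemma \ref{lem:count}. The required running time can thus be computed from the data, within the error of Theorem \ref{thm:main}, before the chain is run.
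\end{remark}

\subsection{Related Work}

Diaconis and Shahshahani \cite{DSh} proved cutoff for random transpositions on $S_n$, and Teyssier \cite{teyssier} found the limit profile. For labeled tables, \cite{simper} gives a general lower bound and upper bounds for certain tables with two rows. Limit profiles are now known for decks with repeated cards \cite{shen} and for balanced urn models \cite{GP}. For the switch chain on simple graphs, see \cite{TY,robertson}. All of these results concern labeled states.

Comparing subgraph counts with those of a rewired network is the method of network motifs \cite{milo}. Dutta, Fosdick and Clauset \cite{DFC} find empirically that, for most sparse networks, a number of swaps linear in the number of edges decorrelates the degree assortativity, and they use that statistic to diagnose convergence. For bipartite multigraphs of bounded degree and a stationary start, Corollary \ref{cor:main}(b) proves such a linear rule for all invariant statistics at once. The table $T^{(2)}$ shows that assortativity alone can miss slow mixing.

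For a start with law $\pi$, the problem resembles that of detecting correlation between two unlabeled Erd\H{o}s-R\'enyi graphs \cite{WXY,DD,feng}. We borrow from that work the idea of restricting to the event that the retained edges form a very sparse graph, in \cite{feng} a forest. Signed subgraph counts go back to Janson \cite{janson}, and signed trees are used for detection in \cite{MWXY}. The papers \cite{HKK,CL} pass from low-degree bounds to total variation bounds after noise, for symmetric Boolean vectors and for certain planted subgraphs. The null distribution in all these works is a product measure. Here the margins are fixed, the starting table is arbitrary, and the noise is the transposition walk itself.

The proof also uses Schramm's theorem on long cycles \cite{schramm}, the tree-graph inequality of Penrose \cite{penrose}, and a version of Wilson's method \cite{wilson} for approximate eigenfunctions.

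\subsection{Outline}

Section \ref{sec:background} reduces $L^2$ bounds to estimates for signed counts of all subgraphs. Section \ref{sec:signed} shows that signed counts of trees are nearly eigenfunctions, and that each tree component of a subgraph produces cancellation in its signed count. Section \ref{sec:mixing} controls the other components: outside an unlikely event, the walk gives no subgraph with $k$ edges more than $41^k$ times its stationary expected count. These estimates are then combined to prove Theorem \ref{thm:main}. Section \ref{sec:future} lists some open questions.

\section{Background}\label{sec:background}

Fix $\varepsilon\in(0,1/2)$. The letter $C$ denotes a number of the form $\Delta^a$, where $a\ge0$ depends only on $\varepsilon$. Its value may change from line to line, while $C_1,C_2,\dots$ are fixed numbers of this form. Constants implied by $O(\varepsilon)$ are absolute. In Lemma \ref{lem:short} and Section \ref{sec:mixing} we assume
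\begin{equation}\label{eq:large}
n\ge\Delta^{a_0},
\end{equation}
where $a_0=a_0(\varepsilon)$ is large and is chosen after all other constants. The opposite case is easy, and is treated in Section \ref{sec:conclusion}. We write $L=\lceil\log n\rceil$ and $(N)_k=N(N-1)\cdots(N-k+1)$, and use the bound $(N)_k\ge(N/\ee)^k$ for $k\le N$.

\subsection{Random Transpositions on $S_n$}

Let $P$ be the transition operator of $(x_t)$ on $L^2(S_n)$, with the uniform probability measure. It is self-adjoint and commutes with $\Gamma$. On the matrix coefficients of the irreducible representation indexed by $\rho$, it acts as the scalar
\[
\beta_\rho=\frac1n+\frac1{n^2}\sum_j\rho_j(\rho_j-2j+1).
\]
For $c>0$, the distance from uniform after $\frac12n\log n+cn$ steps is $O(\ee^{-2c})$ \cite{DSh,diaconis}. Let $\Pi_k$ be the orthogonal projection onto the span of the matrix coefficients of all $\rho$ with $\rho_1=n-k$.

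\begin{lemma}\label{lem:spectral}
If $f$ is $\Gamma$-invariant, then $\|P^tf-\E f\|_2^2\le\sum_{k\ge1}\ee^{-kt/n}\|\Pi_kf\|_2^2$.
\end{lemma}

\begin{proof}
The formula gives $\beta_\rho\le\rho_1/n$ and $\beta_\rho+\beta_{\rho'}=2/n$, where $\rho'$ is the conjugate partition. The group $H_\lambda$ contains the Young subgroup whose blocks are the rows of sum at least two and the union of the remaining rows. There are at most $(n+1)/2$ blocks. By Young's rule \cite{james}, only partitions with at most $(n+1)/2$ parts occur in $f$, and these have $\beta_\rho\ge-1/2$. Hence $|\beta_\rho|\le1-k/(2n)$ when $\rho_1=n-k$.
\end{proof}

Call a cycle of a permutation \emph{short} if its length is at most $L$. Let $W_t$ be the set of points in short cycles of $\sigma_t$.

\begin{lemma}\label{lem:short}
For each $t\le3n\log n$, we have $|W_t|\le C(n\ee^{-2t/n}+L^2)$ with probability $1-O(\varepsilon)$.
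\end{lemma}

\begin{proof}
Schramm \cite[Theorem 1.1 and (1.1)]{schramm} proved the following. After $(c+o(1))n$ uniform transpositions with $c>1/2$, the ordered cycle lengths divided by $z(2c)n$ converge in law to the Poisson-Dirichlet distribution $PD(1)$. Here $z(s)$ is the positive root of $1-z=\ee^{-sz}$. The coordinates of a $PD(1)$ sample sum to one, $z(s)\to1$ as $s\to\infty$, and our walk makes $c$ identity steps on average in $cn$ steps. So for a suitable $c=c(\varepsilon)$ and $t_0=\lceil cn\rceil$, we have $|W_{t_0}|\le\varepsilon n$ with probability $1-O(\varepsilon)$. Condition on this event. For $t\le t_0$ the lemma is trivial.

Let $U_t=|W_t|$ and $y=U_t/n$. With probability $2y(1-y)$ the next step merges a short cycle with a long one, and $U_t$ decreases. It can increase only when a short piece is split from a cycle, which has probability at most $2L/n$. Always $|U_{t+1}-U_t|\le2L$. The drift of $U_t$ is therefore at most $-2y(1-y)+4L^2/n$. Put $\Phi_t=U_t+2U_t^2/n$. For $y\le1/4$ we have $(1+4y)(1-y)\ge1+2y$, and so
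\[
\E[\Phi_{t+1}\mid\sigma_t]\le(1-2/n)\Phi_t+16L^2/n .
\]
Let $\zeta$ be the first time from $t_0$ on at which $U_t>n/4$. Optional stopping gives
\[
\P(\zeta\le t)\le\frac{3\varepsilon n+16L^2t/n}{n/4}=O(\varepsilon).
\]
Iterating the drift bound gives $\E[\Phi_t;\zeta>t]\le3n(1-2/n)^{t-t_0}+8L^2$. Markov's inequality completes the proof.
\end{proof}

\subsection{Polynomials}

An \emph{edge} is a pair consisting of a row stub and a column stub. A \emph{matching} is a set of edges with no stub repeated. For a matching $A$, define functions of $x\in S_n$ by
\[
u_e(x)=n\one\{e\in x\},\qquad u_A=\prod_{e\in A}u_e,\qquad \xi_A=\prod_{e\in A}(u_e-1),\qquad \bar u_A=\prod_{e\in A}(u_e+1).
\]
Both $u_A$ and $|\xi_A|$ are at most $\bar u_A=\sum_{S\subseteq A}u_S$. The range of $\Pi_k$ consists of the orthogonal polynomials of degree $k$ in the variables $u_e$ \cite{EFP}. The functions $\xi_A$ are not orthogonal, but one half of Parseval's identity survives. The proof uses coefficients with vanishing marginal sums, as in \cite{FKLM}.

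\begin{lemma}\label{lem:parseval}
For any $f:S_n\to\mathbb R$ and $1\le k<n$, we have $\|\Pi_kf\|_2^2\le n^{-k}\sum_{|A|=k}\langle f,\xi_A\rangle^2$.
\end{lemma}

\begin{proof}
Take the representations to be real orthogonal, of dimensions $d_\rho$. Write $\phi=\Pi_kf$ as
\[
\phi(x)=\sum_{\rho_1=n-k}\operatorname{tr}\big(h_\rho^{\mathsf T}\rho(x)\big),\qquad\text{so that}\qquad\|\phi\|_2^2=\sum_{\rho_1=n-k}\|h_\rho\|_{HS}^2/d_\rho.
\]
Consider the permutation representation on $k$-tuples of distinct points. By Young's rule it contains only partitions with $\rho_1\ge n-k$. Those with $\rho_1=n-k$ have multiplicity $d_{\bar\rho}$, where $\bar\rho$ is $\rho$ without its first row. Let $h$ act as $h_\rho/d_{\bar\rho}$ on each of $d_{\bar\rho}$ orthogonal copies of each such $\rho$, and as zero on the orthogonal complement. Counting standard tableaux gives $d_\rho\le\binom nkd_{\bar\rho}$. Therefore
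\[
\phi(x)=\sum_{\mathbf i,\mathbf j}h(\mathbf j,\mathbf i)\one\{x(\mathbf i)=\mathbf j\},\qquad \|h\|_{HS}^2=\sum_\rho\|h_\rho\|_{HS}^2/d_{\bar\rho}\le\binom nk\|\phi\|_2^2.
\]
A function of $\mathbf i$ that ignores one coordinate involves only partitions with $\rho_1>n-k$, so $h$ annihilates it. Expanding the product that defines $\xi$ thus gives $\phi=n^{-k}\sum_{\mathbf i,\mathbf j}h(\mathbf j,\mathbf i)\xi_{\{(i_1,j_1),\dots,(i_k,j_k)\}}$. Each matching appears $k!$ times in this sum. By Cauchy-Schwarz,
\[
\|\phi\|_2^4=\langle f,\phi\rangle^2\le n^{-2k}\binom nk k!\,\|\phi\|_2^2\sum_{|A|=k}\langle f,\xi_A\rangle^2.\qedhere
\]
\end{proof}

\subsection{Counting Matchings}

A matching $A$ defines a multigraph on the set $V(A)$ of rows and columns that it touches. Words such as tree and component refer to this multigraph. The orbit $\Gamma A$ is determined by the isomorphism type of the multigraph, with vertices marked by side and sum. Motifs that occur in no table can be ignored, so we represent each motif by a matching. For any matching $A$, let $N_A(x)$ be the number of members of $\Gamma A$ contained in $x$. Its stationary mean is $m_A=|\Gamma A|/(n)_{|A|}$.

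A \emph{class} is the set of all rows, or all columns, with a given sum. Let $n\alpha_v$ be the total number of stubs in the class of $v$, so that $\alpha_v\le1$, and put
\[
\omega_A=n^{|V(A)|-|A|}\prod_{v\in V(A)}\alpha_v .
\]
This weight is multiplicative over components. It is at most $n$ for a tree and at most $1$ for a cycle. Call a tree $\tau$ \emph{common} if $\omega_\tau\ge1$. If $\tau'$ is a tree with $V(\tau')\subseteq V(\tau)$, then $\omega_{\tau'}\ge\omega_\tau$. In particular, subtrees of common trees are common. From now on, $\gamma$ is a uniform element of $\Gamma$, independent of the walk.

\begin{lemma}\label{lem:count}
Let $k\ge1$.
\begin{enumerate}[(a)]
\item There are at most $C^k$ motifs with $k$ edges.
\item In any $x$, at most $\Delta^{2k}$ connected sets of $k$ edges touch a given vertex. Hence $N_A\le n\Delta^{2k}$ and $m_A\le n\Delta^{2k}$ if $A$ is connected and has $k$ edges.
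\item If $A$ is connected and has $k$ edges, then $|\Gamma A|/n^k$ and $m_A$ are within a factor $C^k$ of $\omega_A$.
\item Let $V_1,\dots,V_r$ be disjoint sets of vertices, of total size $v$. Let $\gamma_1,\dots,\gamma_r$ be independent copies of $\gamma$, and let $\mathcal D$ be the event that the sets $\gamma_iV_i$ are disjoint. Then $\P(\mathcal D)\ge\ee^{-v}$. Given $\mathcal D$, the restrictions of the $\gamma_i$ to the stubs of $V_i$ have the same joint law as the corresponding restrictions of $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a):} There are at most $4^k$ unmarked trees and one unmarked cycle, and at most $2\Delta^{k+1}$ ways to mark each.

\textbf{(b):} Such a set is traced by a walk of length $2k$ that starts at the given vertex.

\textbf{(c):} Suppose that $A$ uses $v_c$ of the $n_c$ vertices in class $c$, and $k_v$ of the $d_v$ stubs at vertex $v$. The elements of $\Gamma$ have $\prod_c(n_c)_{v_c}\prod_v(d_v)_{k_v}$ different restrictions to the stubs of $A$. This number is within a factor $C^k$ of $\prod_vn\alpha_v=n^k\omega_A$. Since $A$ is connected, at most $k\Delta^k$ restrictions give the same image.

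\textbf{(d):} Both joint laws are uniform on the same set. If $V_i$ has $v_{c,i}$ vertices in class $c$ and $v_c=\sum_iv_{c,i}$, then $\P(\mathcal D)=\prod_c\big[(n_c)_{v_c}/\prod_i(n_c)_{v_{c,i}}\big]\ge\ee^{-v}$.
\end{proof}

If $A$ is a single edge between $v$ and $v'$, then $m_A=n\alpha_v\alpha_{v'}$, and both $N_A$ and $m_A$ are at most $n\min(\alpha_v,\alpha_{v'})\le\sqrt{nm_A}$. Together with part (b), this shows that every table satisfies
\begin{equation}\label{eq:sqrt}
\Lambda(T)\le\Delta^2\sqrt n .
\end{equation}

\section{Signed Counts and Approximate Eigenfunctions}\label{sec:signed}

Define the normalized count and the signed count of a matching $A$ by
\[
X_A(x)=\E u_{\gamma A}(x)=\frac{n^{|A|}N_A(x)}{|\Gamma A|},\qquad Y_A(x)=\E\xi_{\gamma A}(x).
\]
They are related by $X_A=\sum_{S\subseteq A}Y_S$ and $Y_A=\sum_{S\subseteq A}(-1)^{|A|-|S|}X_S$. For a common tree $\tau$, put $Z_\tau=\sqrt{\omega_\tau}\,Y_\tau$. We track two $\Gamma$-invariant quantities:
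\[
R(x)=\max\Big\{1,\max_{A\text{ motif}}\Big(\frac{N_A(x)}{1+\omega_A}\Big)^{1/|A|}\Big\},\qquad
M(x)=\max\Big\{R(x),\max_{\tau\text{ common}}|Z_\tau(x)|^{1/|\tau|}\Big\}.
\]
In this section $x$ is fixed, and is often omitted from the notation.

\subsection{Comparison with Motif Counts}

\begin{lemma}\label{lem:local}
\begin{enumerate}[(a)]
\item If every component of $S$ is a common tree, then $X_S\le(CR)^{|S|}$.
\item Let $\tau$ be a common tree with $k$ edges, $S\subseteq\tau$ and $v\in V(\tau)$. Let $S_v$ be the component of $S$ at $v$, which is empty if $v\notin V(S)$. For every vertex $z$,
\[
\E[u_{\gamma S};\gamma v=z]\le C^kR^{|S|-|S_v|}/\omega_\tau .
\]
\item For such $\tau$ and $z$, we have $\E\bar u_{\gamma\tau}\le(CR)^k$ and $\E[\bar u_{\gamma\tau};z\in V(\gamma\tau)]\le(CR)^k/\omega_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:count}(c) and (d), any matching $S$ with components $S_i$ satisfies
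\begin{equation}\label{eq:product}
X_S\le\ee^{2|S|}\prod_iX_{S_i}\le C^{|S|}\prod_iN_{S_i}/\omega_{S_i}.
\end{equation}
This gives (a). For (b), use Lemma \ref{lem:count}(d) to separate $V(S_v)\cup\{v\}$ from the rest of $S$. The expectation is at most $\ee^{k+1}X_{S\setminus S_v}\E[u_{\gamma S_v};\gamma v=z]$. If $S_v$ is nonempty, the last factor is at most $C^k/\omega_{S_v}\le C^k/\omega_\tau$, by Lemma \ref{lem:count}(b) and (c). If $S_v$ is empty, it is at most $\Delta/(n\alpha_v)\le\Delta/\omega_\tau$. Summing over $S$ and $v$ gives (c).
\end{proof}

Since $\omega_\tau\le n\le\ee^L$, part (c) shows that large trees add nothing to $R$:
\begin{equation}\label{eq:bigtrees}
|Z_\tau|\le(CR)^{|\tau|}\qquad\text{if }|\tau|>L .
\end{equation}

\begin{lemma}\label{lem:equiv}
For every table, $C^{-1}M\le\Lambda\le CM$.
\end{lemma}

\begin{proof}
Let $\tau$ be a common tree with $k$ edges, and let $S\subseteq\tau$ have components $S_i$. We first show that
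\begin{equation}\label{eq:mult}
\Big|X_S-\prod_iX_{S_i}\Big|+\Big|Y_S-\prod_iY_{S_i}\Big|\le(CR)^k/\omega_\tau .
\end{equation}
Apply Lemma \ref{lem:count}(d) to the sets $V(S_i)$. For $g=u$ or $g=\xi$,
\[
\prod_i\E g_{\gamma S_i}-\E g_{\gamma S}=\E\Big[\prod_ig_{\gamma_iS_i};\mathcal D^c\Big]-\P(\mathcal D^c)\E g_{\gamma S}.
\]
On $\mathcal D^c$, some $\gamma_iS_i$ touches a vertex of another $\gamma_jS_j$. Take a union bound over $i$, $j$ and that vertex, and integrate $\gamma_i$ first. Lemma \ref{lem:local}(c) then bounds the first term by $(CR)^k/\omega_\tau$. The second term has the same bound, because $\P(\mathcal D^c)\le(k+1)^2\Delta/\omega_\tau$. This proves \eqref{eq:mult}.

Next, $N_\tau/m_\tau=X_\tau(n)_k/n^k$ differs from $X_\tau$ by at most $k^2X_\tau/n\le(CR)^k/\omega_\tau$. Also $m_\tau/\sqrt{1+m_\tau}$ is within a factor $C^k$ of $\sqrt{\omega_\tau}$. So each of the two numbers
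\begin{equation}\label{eq:two}
\sqrt{\omega_\tau}\,|X_\tau-1|\qquad\text{and}\qquad|N_\tau-m_\tau|/\sqrt{1+m_\tau}
\end{equation}
is at most $C^k$ times the other, plus $(CR)^k$.

Every motif has $N_A\le2\Lambda^{|A|}(1+m_A)$, so $R\le C\Lambda$. By the comparison \eqref{eq:two}, applied to $S_i$, we get $|X_{S_i}-1|\le(C\Lambda)^{|S_i|}\omega_\tau^{-1/2}$. Then \eqref{eq:mult} gives $|X_S-1|\le(C\Lambda)^k\omega_\tau^{-1/2}$. Since $Y_\tau=\sum_S(-1)^{k-|S|}(X_S-1)$, it follows that $M\le C\Lambda$.

Conversely, \eqref{eq:mult} gives $|X_\tau-1|\le\sum_{S\neq\emptyset}|Y_S|\le(CM)^k\omega_\tau^{-1/2}$. So the residual of a common tree is at most $(CM)^k$. Any other motif has $\omega_A\le1$, and its residual is at most $N_A+m_A\le(CR)^{|A|}$.
\end{proof}

\subsection{Approximate Eigenfunctions}

If $\tau$ is a single edge, $Y_\tau$ is a combination of the linear eigenfunctions of \cite{simper}. Larger trees give eigenfunctions up to a small error.

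\begin{lemma}\label{lem:eigen}
Let $\tau$ be a common tree with $k$ edges. Let $x'$ be obtained from $x$ by one step of the walk, and put $R=R(x)$. Then
\begin{align*}
\Big|\E Z_\tau(x')-\Big(1-\frac{2k}n\Big)Z_\tau(x)\Big|&\le\frac{C^k}n\Big(R^{k-1}+\frac{R^k}{\sqrt n}\Big),\\
\E\big(Z_\tau(x')-Z_\tau(x)\big)^2&\le\frac{C^k}nR^{2k-1}.
\end{align*}
\end{lemma}

\begin{proof}
For distinct edges $e,e'$ of a matching $A$, let $A^{ee'}$ be the result of exchanging their column stubs. If $A\subseteq x$ and $|A|=j$, then $j(n-j)+\binom j2$ transpositions destroy $A$. If exactly one edge of $A$ is missing from $x$, or if some $A^{ee'}$ is contained in $x$, then exactly one transposition creates $A$. No other transposition changes $u_A$. Collecting terms and averaging over the orbit gives
\begin{equation}\label{eq:gen}
\frac n2(PX_A-X_A)=\sum_{e\in A}(X_{A-e}-X_A)+\frac1n\sum_{\{e,e'\}\subseteq A}(X_{A^{ee'}}+X_A).
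\end{equation}
In the alternating sum over $A\subseteq\tau$, the first term on the right contributes $-kY_\tau$. The first assertion therefore follows once we show that
\begin{equation}\label{eq:switch}
X_S/n\le C^k\big(R^{k-1}/\omega_\tau+R^k/n\big)\qquad\text{for }S\subseteq\tau\text{ or }S\subseteq\tau^{ee'}.
\end{equation}
If $S$ is a forest, its components are common trees, and Lemma \ref{lem:local}(a) applies.

Now suppose that $S\subseteq\tau^{ee'}$ has a cycle. Deleting $e$ and $e'$ cuts $\tau$ into three pieces. An end piece contains just one of the four freed stubs, so it is joined to another piece in $\tau^{ee'}$. Thus $\tau^{ee'}$ has $k+1$ vertices, $k$ edges and at most two components, and so it has only one cycle. Let $U$ be the component of $S$ containing that cycle. A copy of $U$ extends a copy of the cycle, so $N_U\le(CR)^{|U|}$ by Lemma \ref{lem:count}(b). Also $\omega_U\ge\omega_\tau/n$. If $|S|<k$, then \eqref{eq:switch} follows from \eqref{eq:product}. If $|S|=k$, then $S$ consists of $U$ and one tree $\tau'$, with $|U|<k$ and $\omega_U\omega_{\tau'}=\omega_\tau$. In this case use \eqref{eq:product} and $N_{\tau'}\le C^kn$.

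For the second assertion, fix $S\subseteq\tau$. Lemma \ref{lem:count}(b) gives $R(x')\le CR$. The matchings $x$ and $x'$ differ in at most four edges, and $u_{\gamma S}$ changes only if $\gamma S$ contains one of them. Apply Lemma \ref{lem:local}(b) to $x$ and to $x'$, with $z$ the row of that edge and $S_v$ nonempty. This gives
\[
|X_S(x')-X_S(x)|\le C^kR^{k-1}/\omega_\tau .
\]
A given copy of $S$ is destroyed with probability at most $2k/n$. So, by \eqref{eq:gen} and \eqref{eq:switch},
\[
\E|X_S(x')-X_S(x)|\le PX_S-X_S+\frac{4k}nX_S\le\frac{(CR)^k}n .
\]
Multiply the last two bounds, and apply Cauchy-Schwarz to the $2^k$ terms of $Y_\tau$.
\end{proof}

\subsection{Disconnected Subgraphs}

Lemma \ref{lem:parseval} involves all matchings, including those with a number of components comparable to $n$. The next lemma obtains cancellation from all tree components at once.

\begin{lemma}\label{lem:cluster}
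For a matching $A$ with $k\ge1$ edges, put $\theta_A=\prod_\tau(k/\omega_\tau)$, where the product is over the components of $A$ that are trees. Then
\[
|Y_A|\le(CM)^k\,\theta_A^{1/2}\sum_{S\subseteq A}X_S .
\]
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_c$ be the tree components of weight at least $k$, and let $A_0$ be the rest of $A$. Write $k_i=|A_i|$, $v_i=|V(A_i)|$ and $\omega_i=\omega_{A_i}$. Since $\theta_A\ge\prod_{i\ge1}(k/\omega_i)$, it suffices to prove the bound with this product in place of $\theta_A$.

Take independent copies $\gamma_0,\dots,\gamma_c$ of $\gamma$. Let $I_{ij}$ indicate that $\gamma_iA_i$ and $\gamma_jA_j$ share a vertex. By Lemma \ref{lem:count}(d),
\[
|Y_A|\le\ee^{2k}\Big|\E\prod_{i<j}(1-I_{ij})\prod_i\xi_{\gamma_iA_i}\Big|.
\]
Expand the first product as a sum over graphs on $\{0,\dots,c\}$, and group the graphs by their partition into connected components. By independence the expectation equals
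\[
\sum_{\text{partitions}}\ \prod_{\text{blocks }B}\E\Big[\varphi_B\prod_{i\in B}\xi_{\gamma_iA_i}\Big],\qquad\text{where}\quad\varphi_B=\sum_{G\text{ connected on }B}\ \prod_{ij\in G}(-I_{ij}).
\]
Penrose's inequality \cite{penrose} states that $|\varphi_B|\le\sum_G\prod_{ij\in G}I_{ij}$, where $G$ now runs over the spanning trees on $B$. We apply it to every block other than the singletons $\{i\}$ with $i\ge1$. This leaves a sum over forests on $\{0,\dots,c\}$.

Root the block containing $0$ at $0$, and root each other block at an index of smallest weight. Let $J$ be the set of non-roots, and let $p(i)$ be the parent of $i\in J$. Integrate from the leaves to the roots, using Lemma \ref{lem:local}(c). The factors obtained are at most
\begin{itemize}
\item $v_{p(i)}(CM)^{k_i}/\omega_i$ for $i\in J$;
\item $|Y_{A_i}|\le M^{k_i}\omega_i^{-1/2}$ for a singleton $i\ge1$;
\item $(CM)^{k_i}$ for any other root $i\ge1$;
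\item $\E\bar u_{\gamma A_0}\le\sum_{S\subseteq A}X_S$ for the root $0$.
\end{itemize}
Each root $r\ge1$ that is not a singleton has a child $i$, and $k/\omega_i\le(k/\omega_i)^{1/2}(k/\omega_r)^{1/2}$ by the choice of root. Since $k/\omega_i\le1$ for all $i\ge1$, it follows that
\[
\prod_{i\in J}\frac k{\omega_i}\prod_{\text{singletons }i\ge1}\omega_i^{-1/2}\le\prod_{i\ge1}\Big(\frac k{\omega_i}\Big)^{1/2}.
\]
It remains to sum $\prod_{i\in J}(v_{p(i)}/k)$ over forests. A forest is determined by $J$ and $p$, and $\sum_iv_i\le2k$. The sum is therefore at most $\sum_J2^{|J|}=3^c$.
\end{proof}

\begin{lemma}\label{lem:sum}
For $1\le k\le n$, we have $n^{-k}\sum_{|A|=k}\theta_A\le C^k$.
\end{lemma}

\begin{proof}
A component $U$ that is not a tree has $\omega_U\le n^{|V(U)|-|U|}\le k^{|V(U)|-|U|}$. Hence $\theta_A\le k^{|V(A)|-k}/\omega_A$. Number the edges of $A$, in one of $k!$ ways. The rows and the columns then define two set partitions of $\{1,\dots,k\}$, with each block marked by a sum. At most $\Delta^{2k}n^k\omega_A$ numbered matchings give the same pair of marked partitions. Building a partition one element at a time shows that the sum of $k^{\#\text{blocks}}$ over marked partitions is at most $(\Delta k+k)^k$. Therefore
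\[
n^{-k}\sum_{|A|=k}\theta_A\le\frac{\Delta^{2k}(\Delta k+k)^{2k}}{k!\,k^k}\le C^k.\qedhere
\]
\end{proof}

\section{Mixing Time}\label{sec:mixing}

Assume \eqref{eq:large}, and let $x_t=x\sigma_t$ for an arbitrary $x$. By \eqref{eq:sqrt} and Lemma \ref{lem:equiv}, we have $R(x)\le M(x)\le C\sqrt n$.

\subsection{A Bound for All Subgraphs}

The next lemma says that, after an unlikely event is discarded, the randomly relabeled state is \emph{spread} in the sense of \cite{FKNP}.

\begin{lemma}\label{lem:spread}
There are $C_1$ and $C_2$ with the following property. If $t\le3n\log n$ and $\ee^{2t/n}\ge C_1R(x)$, then there is an event $\mathcal G$ of probability $1-O(\varepsilon)$ such that
\begin{equation}\label{eq:spread}
\E[X_A(x_t);\mathcal G]\le41^{|A|}\qquad\text{for every matching }A.
\end{equation}
Moreover, $R(x_t)\le C_2$ with probability $1-O(\varepsilon)$.
\end{lemma}

\begin{proof}
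Write $R=R(x)$ and $w=|W_t|$. Let $qn$ be the bound in Lemma \ref{lem:short}. By taking $C_1$ large, and then $a_0$ large, we can make $qR$ smaller than any prescribed $1/C$. Let $F$ be the set of edges of $x$ whose row stubs lie in $W_t$. Let $\mathcal G$ be the event that $w\le qn$ and that every component of $F$ is a common tree.

Condition on the cycle type of $\sigma_t$, and suppose that $w\le qn$. Then $\sigma_t$ is uniform in its conjugacy class, and $W_t$ is a uniform set of size $w$. If $\mathcal G$ fails, then $F$ contains a motif $A$ with $\omega_A\le1$. Such a motif has $N_A(x)\le2R^{|A|}$, so the conditional probability of failure is at most $\sum_{k\ge1}C^k\cdot2(qR)^k\le\varepsilon$. Thus $\P(\mathcal G)=1-O(\varepsilon)$.

Keep the conditioning, and let $B$ be a matching with $k$ edges. Then $B\subseteq x_t$ if and only if $\sigma_t$ extends the partial injection $\psi$ given by $i\mapsto x^{-1}(j)$ for $(i,j)\in B$. Suppose that the arrows of $\psi$ form $b$ paths, $c$ short cycles and $c'$ long cycles. They involve $k+b$ points. Write $\sigma_t=g^{-1}\sigma g$, with $\sigma$ fixed and $g$ uniform. If $\sigma_t$ extends $\psi$, then $g$ is determined on these points by one value on each path and each cycle. On a short cycle there are at most $w$ choices for that value. Since $c'\le k/L$,
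\begin{equation}\label{eq:class}
\P(B\subseteq x_t)\le\frac{w^cn^{b+c'}}{(n)_{k+b}}\le\ee^{3k}n^{-k}w^c .
\end{equation}

Now let $B=\gamma A$. The edges of $B$ on short cycles of $\psi$ form $\gamma S$ for some $S\subseteq A$. The edges of $x$ with the same row stubs form $\gamma S'$, where $S'$ is a matching on exactly the same stubs as $S$. Regard $S$ and $S'$ as bijections. Then $c$ is the number $c(S,S')$ of cycles of $(S')^{-1}S$. If $B\subseteq x_t$ and $\mathcal G$ holds, then $\gamma S'\subseteq F$. So $|S|\le w$, and all components of $S'$ are common trees. Summing \eqref{eq:class} over such pairs gives
\[
\E[X_A(x_t);\mathcal G]\le\ee^{3k}\sum_{S,S'}w^{c(S,S')}\P(\gamma S'\subseteq x).
\]
If $|S|=j$, then $\P(\gamma S'\subseteq x)\le(CR/n)^j$ by Lemma \ref{lem:local}(a). Also
\[
\sum_{S'}w^{c(S,S')}\le w(w+1)\cdots(w+j-1)\le(2w)^j.
\]
The total is at most $\ee^{3k}(1+2CqR)^k\le(2\ee^3)^k$. Averaging over cycle types proves \eqref{eq:spread}.

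For a motif, \eqref{eq:spread} gives $\E[N_A(x_t);\mathcal G]\le C^{|A|}\omega_A$. The last assertion follows from Markov's inequality and Lemma \ref{lem:count}(a).
\end{proof}

\subsection{Decay of the Residuals}

We first show that an excess of copies of a motif cannot disappear quickly. For $k\le L$ and $t\le3n\log n$, the inequality $\log(1-y)\ge-y-y^2$, valid for $0\le y\le1/2$, gives
\begin{equation}\label{eq:powers}
\ee^{-k}\ee^{-2kt/n}\le(1-2k/n)^t\le(1-k/n)^{2t}\le\ee^{-2kt/n}.
\end{equation}

\begin{lemma}\label{lem:survive}
There is $C_3$ such that, for every $x$ and each $t\le3n\log n$, we have $R(x_t)\ge\ee^{-2t/n}R(x)/C_3$ with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Write $R=R(x)$. We may assume that $\ee^{-2t/n}R>C_3$, since $R(x_t)\ge1$. Choose a motif $A$, with $k$ edges, such that $N_A(x)=R^k(1+\omega_A)$. Since $R^k\le n\Delta^{2k}$, we have $k\le L$ if $C_3$ is large. By Lemma \ref{lem:count}(b), $x$ contains at least $N_A(x)/C^k$ edge-disjoint copies of $A$. Each is untouched for $t$ steps with probability $(1-k/n)^{2t}$. Any two are both untouched with probability $(1-2k/n)^{2t}\le(1-k/n)^{4t}$. So the number of untouched copies has variance at most its mean, and by \eqref{eq:powers} its mean is at least $(\ee^{-2t/n}R/C)^k(1+\omega_A)$. If $C_3$ is large, Chebyshev's inequality shows that this number is at least half its mean with probability at least $1-\varepsilon$.
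\end{proof}

\begin{proposition}\label{prop:decay}
For every $x$ and each $t\le2n\log n$, with probability $1-O(\varepsilon)$,
\[
C^{-1}\ee^{-2t/n}M(x)\le M(x_t)\le C\max\{1,\ee^{-2t/n}M(x)\}.
\]
\end{proposition}

\begin{proof}
Put $K=\max\{1,\ee^{-2t/n}R(x)\}$. We begin by controlling $R$ along the whole path. Let $t^*=t+\lceil\frac n2\log(C_1K)\rceil$, which is at most $3n\log n$. By Lemma \ref{lem:spread}, $R(x_{t^*})\le C_2$ with probability $1-O(\varepsilon)$. Let $\zeta$ be the first time $s$ at which $R(x_s)>C_2C_3\ee^{2(t^*-s)/n}$. On $\{\zeta\le t\}$, the strong Markov property and Lemma \ref{lem:survive} give $R(x_{t^*})>C_2$ with conditional probability at least $1/2$. Hence $\P(\zeta\le t)=O(\varepsilon)$, and
\begin{equation}\label{eq:path}
R(x_s)\le CK\ee^{2(t-s)/n}\qquad\text{for }s<\zeta .
\end{equation}

Let $\tau$ be a common tree with $k\le L$ edges, and put $b=1-2k/n$. Write
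\[
Z_\tau(x_{s+1})=bZ_\tau(x_s)+\eta_s+D_{s+1},
\]
where $\eta_s$ is a function of $x_s$ and $D_{s+1}$ is a martingale difference. On $\{\zeta>t\}$,
\[
Z_\tau(x_t)-b^tZ_\tau(x)=\sum_{s<t}b^{t-1-s}(\eta_s+D_{s+1})\one\{s<\zeta\}.
\]
By Lemma \ref{lem:eigen} and \eqref{eq:path}, the terms containing $\eta_s$ total at most
\[
\frac{(CK)^k}n\sum_{s<t}\big(\ee^{-2(t-s)/n}+n^{-1/2}\big)\le(CK)^k
\]
in absolute value. The remaining sum has mean zero and variance at most
\[
\frac{(CK)^{2k}}n\sum_{s<t}\ee^{-2(t-s)/n}\le(CK)^{2k}.
\]
Apply Chebyshev's inequality, and sum over trees using Lemma \ref{lem:count}(a). With probability $1-O(\varepsilon)$, we obtain $R(x_t)\le CK$ and
\begin{equation}\label{eq:track}
\big|Z_\tau(x_t)-(1-2k/n)^tZ_\tau(x)\big|\le(C_4K)^k
\end{equation}
for all common trees with $k\le L$ edges. Together with \eqref{eq:bigtrees} and \eqref{eq:powers}, this proves the upper bound.

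For the lower bound, write $M=M(x)$ and choose $C_5\ge2\ee C_4$ larger than the constant in \eqref{eq:bigtrees}. If $\ee^{-2t/n}M\le C_5$, there is nothing to prove. If $M\le C_5R(x)$, use Lemma \ref{lem:survive}. In the remaining case $K\le\ee^{-2t/n}M/C_5$, and $|Z_\tau(x)|=M^k$ for some common tree with $k\le L$ edges. Then \eqref{eq:powers} and \eqref{eq:track} give
\[
|Z_\tau(x_t)|\ge\Big(\frac{\ee^{-2t/n}M}{\ee}\Big)^k-\Big(\frac{\ee^{-2t/n}M}{2\ee}\Big)^k\ge\Big(\frac{\ee^{-2t/n}M}{2\ee}\Big)^k.\qedhere
\]
\end{proof}

\subsection{Upper Bound}

\begin{proposition}\label{prop:upper}
There is $C$ such that $d_T(t)=O(\varepsilon)$ for all $t\ge\frac n2\log(C\Lambda(T))$.
\end{proposition}

\begin{proof}
Let $x$ represent $T$, and put $t_1=\lceil\frac n2\log(C_1M(x))\rceil$. Let $\mathcal G$ be the event of Lemma \ref{lem:spread} at time $t_1$. By Proposition \ref{prop:decay}, the event $\mathcal E=\mathcal G\cap\{M(x_{t_1})\le C\}$ has probability $1-O(\varepsilon)$ for a suitable $C$. Let $f$ be the density of the measure $\P(\gamma x_{t_1}\in\cdot\,,\mathcal E)$ with respect to the uniform distribution. It is $\Gamma$-invariant. By Lemma \ref{lem:cluster} and \eqref{eq:spread}, every matching $A$ with $k$ edges satisfies
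\[
|\langle f,\xi_A\rangle|=\big|\E[Y_A(x_{t_1});\mathcal E]\big|\le C^k\theta_A^{1/2}\sum_{S\subseteq A}\E[X_S(x_{t_1});\mathcal G]\le(42C)^k\theta_A^{1/2}.
\]
Lemmas \ref{lem:parseval} and \ref{lem:sum} now give $\|\Pi_kf\|_2^2\le C^k$ for every $k\ge1$. The states $x_t$ and $\gamma x_t$ have the same unlabeled table, and $P$ commutes with $\Gamma$. So Lemma \ref{lem:spectral} yields
\[
d_T(t_1+t_2)\le\P(\mathcal E^c)+\tfrac12\|P^{t_2}f-\E f\|_2\le O(\varepsilon)+\Big(\sum_{k\ge1}C^k\ee^{-kt_2/n}\Big)^{1/2}.
\]
This is $O(\varepsilon)$ once $t_2\ge n\log(C/\varepsilon^2)$. Finally, $M(x)\le C\Lambda(T)$ by Lemma \ref{lem:equiv}.
\end{proof}

\subsection{Lower Bound}

\begin{proposition}\label{prop:lower}
There is $C$ such that $\pi(\Lambda>C)=O(\varepsilon)$, and such that $d_T(t)\ge1-O(\varepsilon)$ whenever $0\le t\le\frac n2\log(\Lambda(T)/C)$.
\end{proposition}

\begin{proof}
At time $t=\lfloor2n\log n\rfloor$ the walk on $S_n$ is within $\varepsilon$ of uniform, and $\ee^{-2t/n}M(x)\le1$. The upper bound of Proposition \ref{prop:decay} therefore gives $\pi(M>C_6)=O(\varepsilon)$ for some $C_6$. If $t\le\frac n2\log(M(x)/C)$ with $C$ large, the lower bound of that proposition gives $M(x_t)>C_6$ with probability $1-O(\varepsilon)$. Since $M$ is a function of the unlabeled table, both claims follow from Lemma \ref{lem:equiv}.
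\end{proof}

\subsection{Proofs of the Main Results}\label{sec:conclusion}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\varepsilon$ to be a small absolute multiple of $\min(\delta,1-\delta)$. If \eqref{eq:large} holds, the theorem follows from Propositions \ref{prop:upper} and \ref{prop:lower}. Otherwise $\log n<a_0\log\Delta$. In that case $\tm(T,\delta)$ and $\frac n2\log\Lambda(T)$ are both at most a constant depending on $\delta$ times $n\log\Delta$, by the bound of \cite{DSh} and by \eqref{eq:sqrt}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Part (a) is immediate. Part (b) follows from the first claim of Proposition \ref{prop:lower}, or from \eqref{eq:sqrt} if \eqref{eq:large} fails. The upper bound in (c) follows from \eqref{eq:sqrt}. For the lower bound, pair $r$ rows with $r$ columns, all of sum at least two. Join each pair by two edges, and match the remaining stubs arbitrarily. Some cycle $A$ of length two then has $N_A\ge r/\Delta^2$, while $m_A\le C$. Hence $\Lambda\ge\sqrt r/C$.
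\end{proof}

\section{Further Directions}\label{sec:future}

\subsection{Inside the Window}

Theorem \ref{thm:main} does not give a limit profile. For bounded margins and $\Lambda(T)\to\infty$, one expects Gaussian contributions from frequent trees and Poisson contributions from cycles and rare trees. From a typical table the behavior should be different. By analogy with \cite{DD,feng}, a dense subgraph shared with the starting table should remain detectable for as long as the untouched edges percolate.

\subsection{Large Margins}

If $\Delta$ is a fixed power of $n$, the error term in Theorem \ref{thm:main} has the same order as the main term. A sharp result in that range, which includes networks with power-law degrees, would have to account for the number of motifs as well as the largest residual.

\subsection{Other Chains}

The proof uses the invariance of the step distribution under conjugation. It does not cover the switch chain on binary tables, which rejects moves that create an entry larger than one, or the Metropolis chain for the uniform distribution considered in \cite{simper}. It would be useful to know whether tree and cycle counts determine the unlabeled mixing times of those chains too.

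\end{document}
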